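# The prior probability of a Markov link: a phase transition at five selection procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how often a *measurement link* exists by chance. Suppose cells gathered by $k$ selection procedures are sorted into $n$ types by one measurement and $m$ types by another. The Markov link method of Loper et al. puts a uniform prior on the two tables of type frequencies. It then conditions on the event that some stochastic matrix carries the first table to the second. How likely is that event?

We find the answer up to a constant factor in the exponent, for each fixed $k\ge2$ and all $n\ge m$ with $m$ large. Minus its log-probability has order $(\log m)^{k-1}$ for $k\le4$, order $(\log m)^5$ for $k=5$, and order $m^{(k-5)/(k-1)}$ for $k\ge6$. The critical case rests on a sharp bound for the empirical process of convex Lipschitz functions in four dimensions. We also show that in this regime the conditioned prior is strongly informative: for $k\ge6$, with high probability every compatible link has bounded conditional entropy.

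## Significance Statement

Two destructive measurements can be combined by assuming that one is a noisy reading of the other. This assumption restricts what the data can look like. We measure the strength of the restriction under a uniform prior with many categories, and find that it changes character at five experimental conditions.

## Introduction

Often a specimen can be measured by either of two techniques, but not by both. Loper et al. [1] relate such techniques by applying each to several subpopulations. Their Markov link method (MLM) assumes that the conditional law of the second measurement given the first is the same in every subpopulation. It starts from a uniform prior on the observable distributions and conditions on the existence of such a law.

The probability of this event is the normalizing constant of the model. It limits how much evidence data can give for the model, and it controls how far conditioning moves the prior. It is also the probability that one random statistical experiment is more informative than another.

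The next section defines this probability. We then describe the results and their relation to earlier work. Formal statements and proofs are in the appendices.

## 1 The prior of the Markov link method

Each specimen has a selection procedure $\ell\in\{1,\dots,k\}$ and two types, $X\in\{1,\dots,n\}$ and $Y\in\{1,\dots,m\}$. The data are governed by two tables:

- $f(x|\ell)$, the law of $X$ under procedure $\ell$;
- $h(y|\ell)$, the law of $Y$ under procedure $\ell$.

Let $\Theta(f,h)$ be the set of stochastic matrices $g$ with

$$\sum_x f(x|\ell)g(y|x)=h(y|\ell)\qquad\forall y,\ell,$$

and let $\mathscr A$ be the event $\Theta(f,h)\neq\emptyset$. Under the prior $\mathbb P$, the $2k$ rows of $f$ and $h$ are independent and uniform on their simplices. We assume $n\ge m$, as in the simulations and the cell-type data of [1].

### 1.1 Other interpretations

- **Evidence.** The Bayes factor of the conditioned prior against the unconditioned one is $\mathbb P(\mathscr A\mid\text{data})/\mathbb P(\mathscr A)$ (cf. [2]), so it never exceeds $1/\mathbb P(\mathscr A)$. It converges to that ceiling if the true $f^*$ has independent rows and the true $g^*$ is positive, as assumed in [1]. Indeed, $g^*+f^\top(ff^\top)^{-1}(h-fg^*)$ is then a link for every $(f,h)$ near the truth.
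- **Comparison of experiments.** The event $\mathscr A$ says that $f$ dominates $h$ in Blackwell's order [3].
- **Convex order.** The columns of each table form a weighted point cloud in a simplex of dimension $d=k-1$. A link exists exactly when the first cloud dominates the second on every convex function.

## 2 Mathematical results

Throughout, $k\ge2$ is fixed, $m$ is large and $n\ge m$. Constants depend on $k$.

### 2.1 The probability that a link exists

Theorem 2 in Appendix C shows that, uniformly in $n$,

$$-\log\mathbb P(\mathscr A)\asymp\Lambda:=\begin{cases}(\log m)^{k-1},&k=2,3,4,\\ (\log m)^5,&k=5,\\ m^{(k-5)/(k-1)},&k\ge6.\end{cases}$$

The picture behind the proof is as follows. Cut the simplex dyadically toward its faces. About $(\log m)^d$ of the pieces hold points of the second cloud. In a piece with $s$ points, convex functions detect sampling noise of relative size

$$\epsilon(s)=\begin{cases}s^{-1/2},&d\le3,\\ s^{-1/2}\sqrt{\log(e+s)},&d=4,\\ s^{-2/d},&d\ge5.\end{cases}$$

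A link needs a bias large enough to mask this noise, which costs $s\epsilon(s)^2$ in log-probability. Summing over the pieces gives $\Lambda$.

### 2.2 The critical case

For $d\ne4$, the rate $\epsilon(s)$ follows from classical entropy bounds. For $d=4$ those bounds give only $s^{-1/2}\log s$. Theorem 1 in Appendix B improves this to the sharp order $s^{-1/2}\sqrt{\log s}$. Its proof zooms in on a random point through windows that adapt to the Hessian of the convex function. The concavity of $\det^{1/4}$ limits how much that Hessian can change along the way.

### 2.3 What the conditioned prior believes

Draw $\ell$ uniformly, $X$ from $f$, and $Y$ from a link $g$. The uniform link has conditional entropy $\operatorname{Ent}(Y|X)=\log m$. Theorem 3 in Appendix D shows that, with high probability given $\mathscr A$, *every* $g\in\Theta(f,h)$ satisfies

$$\operatorname{Ent}(Y|X)\le\begin{cases}\frac{5-k}{4}\log m+C\log\log m,&k\le5,\\ C,&k\ge6.\end{cases}$$

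The estimator of [1] picks the compatible link closest to uniform, in order to avoid overstating associations. With six or more procedures, even that link a priori determines $Y$ from $X$ up to a bounded number of bits.

## 3 Relation to prior work

The closest work concerns majorization, which compares single probability vectors. Cunden et al. [4] proved that two uniform random vectors of length $m$ are comparable with probability tending to zero. Jain, Kwan and Michelen [5] obtained the bound $O((m/\log m)^{-1/16})$. They also used convex test functions at separated scales to prove Nielsen's conjecture on random entangled states. Exact probabilities are known for several other orders on vectors [6, 7]. We know of no earlier decay rate for Blackwell's order with three or more rows.

The entropy of convex functions is due to Bronshtein [8]. The logarithm that it produces in dimension four is familiar from convex regression [9], and we know of no earlier bound of the order in Theorem 1. Entropy alone does not determine such critical powers. In the plane, Lipschitz functions give the power $1/2$ [10], while the Leighton–Shor matching problem gives $3/4$ [11].

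Several techniques are borrowed. The stopping argument in Lemma 2 adapts the lower bound of Ajtai, Komlós and Tusnády [10, 12]. The zooming process is a variant of Eldan's stochastic localization, in its interpretation through noisy observations [13, 14]. Shaping windows by the Hessian is standard in anisotropic approximation [15]. The dry and wet cells in Appendix C come from the theory of random polytopes [16].

## 4 Conclusion and future work

Under the uniform prior, with $k$ fixed and $n\ge m\to\infty$, the log-probability of a link is polylogarithmic in $m$ for up to five procedures and polynomial beyond. The constants are not explicit, so the results give no numerical value for a particular dataset. Theorem 3 concerns the exactly conditioned prior; it does not describe the posterior or the approximate sampler of [1]. Leading constants, growing $k$, and the case $n<m$ are left open.

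## A Notation and tools

Positive constants $c,C$ may change between lines and depend only on $k$ unless indicated. For $a\in(0,\infty)^k$, write $|a|=\sum_\ell a_\ell$. Note that $\epsilon$ decreases, $s\epsilon(s)$ increases, and $\epsilon(ps)\le p^{-1/2}\epsilon(s)$ for $p\le1$.

Let $\mu$ be the law of $k$ independent standard exponentials. Draw $a_1,\dots,a_n,b_1,\dots,b_m$ independently from $\mu$, and let $\mu_X,\mu_Y$ be the empirical measures of the two samples. Let $D_X,D_Y$ be the diagonal matrices of reciprocal coordinate means. The tables with columns $f_x=D_Xa_x/n$ and $h_y=D_Yb_y/m$ have law $\mathbb P$.

Call a function *sublinear* if it is convex and positively homogeneous. Blackwell's theorem [3] says that $\mathscr A$ holds if and only if

$$\mu_X(\phi\circ D_X)\ge\mu_Y(\phi\circ D_Y)\quad\text{for every sublinear }\phi\text{ on }(0,\infty)^k.\tag{1}$$

The *chart* $\ell$ has coordinates $r=a_\ell$ and $t=(a_i/a_\ell)_{i\ne\ell}$. Under $\mu$, the vector $t$ has density $d!\,(1+\sum t_i)^{-k}$, and $|a|=r(1+\sum t_i)$ is an independent Gamma$(k)$ variable. For a function $u(t)$ put $\tilde u(a)=ru(t)$. Then $\tilde u$ is sublinear exactly when $u$ is convex.

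Besides the inequalities of Bernstein, McDiarmid and Dudley, and Gaussian concentration, we use three results.

- **Entropy [8].** The class $\mathcal C_d$ of convex 1-Lipschitz functions $[0,1]^d\to[-1,1]$ is covered by $\exp(Cu^{-d/2})$ sup-norm balls of radius $u$.
- **Generic chaining [12, Chapter 2].** Suppose the increments of a centered process on a finite set exceed $u$ in modulus with probability at most $2\exp(-\min(u^2/d_2^2,u/d_1))$, for two metrics $d_1,d_2$. Then its expected oscillation is at most $C(\gamma_2(d_2)+\gamma_1(d_1))$. Here $\gamma_\alpha\le C\int(\log N(u))^{1/\alpha}du$, where $N(u)$ is the covering number. For a centered Gaussian process, $\gamma_2$ of the canonical metric is at most $C$ times the expected maximum.
- **Lower tails [17, Theorem 4].** Let $Z=\sup_v|\sum_i v(\omega_i)|$ over a countable class, with independent $\omega_i$ and centered summands. Put $\sigma^2=\sup_v\sum_i\mathbb Ev(\omega_i)^2$ and $U=\|\max_i\sup_v|v(\omega_i)|\|_{\psi_1}$. Then
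$$\mathbb P(Z\le\tfrac12\mathbb EZ-u)\le e^{-u^2/(3\sigma^2)}+3e^{-u/(CU)}.\tag{2}$$

All suprema below can be restricted to countable dense subclasses.

## B Convex functions in four dimensions

**Theorem 1.** *Let $(r_i,t_i)_{i\le s}$ be i.i.d. in $\mathbb R\times[0,1]^d$. Suppose $t_1$ has density at most $C_0$, and $\mathbb E[|r_1|^q\mid t_1]\le C_0^qq!$ for all integers $q\ge1$. Then, with $C=C(d,C_0)$,*

$$\mathbb E\sup_{\varphi\in\mathcal C_d}\Big|\frac1s\sum_i r_i\varphi(t_i)-\mathbb E\,r_1\varphi(t_1)\Big|\le C\epsilon(s).$$

The new case is $d=4$, and it rests on a Gaussian estimate. Let $W$ be white noise on $\mathbb R^4$, and let $\theta(t)\propto e^{-\|t\|}$ be a probability density.

**Lemma 1.** *Let $J\ge1$ be an integer. Let $\mathcal N$ be a set of at most $\exp(4^J)$ convex 1-Lipschitz functions on $\mathbb R^4$ with $|\varphi(0)|\le1$. Then*
$$\mathbb E\max_{\varphi\in\mathcal N}|W(\theta\varphi)|\le C\sqrt J.$$

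*Proof.* By mollifying, we may assume that each $\varphi$ is smooth with bounded Hessian. No constant will depend on that bound.

**Step 1: a zooming process.** For a positive semidefinite $B$ of trace one, consider the inequality

$$\operatorname{tr}(M^\top BM)<\tfrac12\sqrt{\det M}.\tag{3}$$

If $B$ is singular, stretching its kernel gives a solution $M$. The condition is open in $B$ and invariant under scaling $M$. By compactness, there are $\kappa>0$ and a finite set $\mathcal M$ containing a solution whenever $\lambda_{\min}(B)\le\kappa$. We may assume that $I/2\in\mathcal M$, and that all members have positive determinant and norm at most $1/2$.

Fix $\varphi$. Let $T,z_1,z_2,\dots$ be independent with density $\theta$, and write $\mathsf E$ for expectation over them with $W$ held fixed. Put

$$A_0=I,\quad T_0=0,\qquad A_{j+1}=A_jM_j,\quad T_{j+1}=T+A_{j+1}z_{j+1}.$$

Here $M_j\in\mathcal M$ will be measurable with respect to $\mathcal F_j=\sigma(T_1,\dots,T_j)$. Given $\mathcal F_j$, the density of $T$ is $\chi_j(t)\propto\prod_{i=0}^j\theta(A_i^{-1}(T_i-t))$. Since $\|A_i^{-1}A_j\|\le2^{i-j}$ for $i\le j$,

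$$|\log\chi_j(t+A_ju)-\log\chi_j(t)|\le2\|u\|.\tag{4}$$

Define

$$H_j=\mathsf E[\nabla^2\varphi(T)\mid\mathcal F_j],\qquad [H]_j=\frac{A_j^\top HA_j}{\sqrt{\det A_j}},\qquad w_j=\operatorname{tr}[H_j]_j.$$

In dimension four, $\det[H]_j=\det H$. Integration by parts and (4) give $w_j\le C^{j+1}$.

Call step $j$ *round* if $\lambda_{\min}([H_j]_j)>\kappa w_j$, and take $M_j=I/2$. Otherwise call it *flat*, and let $M_j$ solve (3) for $B=[H_j]_j/w_j$; any choice will do if $w_j=0$. Since $H_j$ is a martingale,

$$\mathsf E[w_{j+1}\mid\mathcal F_j]\le w_j\big(1-\tfrac12\mathbf 1_{j\text{ flat}}\big),\qquad\text{so}\qquad\sum_j\mathsf E[w_j\mathbf 1_{j\text{ flat}}]\le2w_0\le C.\tag{5}$$

**Step 2: decomposition by scale.** Fix $K\in C_c^\infty$ with integral one and vanishing moments of orders one and two. Put $\varphi_j(t)=\int\varphi(t+A_ju)K(u)\,du$. Since $\chi_j(t)$ is a martingale and $\varphi_{j+1}$ is $\mathcal F_j$-measurable,

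$$\theta\varphi=\theta\varphi_0+\sum_{j<J}\mathsf E[\chi_j(\varphi_{j+1}-\varphi_j)]+\mathsf E[\chi_J(\varphi-\varphi_J)].$$

The last term is at most $C2^{-J}\theta$ in modulus. It therefore contributes at most $C2^{-J}\sqrt{\log(2|\mathcal N|)}\le C$ to the expected maximum. The first term contributes at most $C\int(1+\|t\|)\,\|\theta\, K(t-\cdot)\|_2\,dt\le C$.

The middle terms involve the kernel $K_M=K(M^{-1}\cdot)/\det M-K$ with $M=M_j$. It annihilates quadratic polynomials, so it is a finite sum of third derivatives of $C_c^\infty$ functions.

Every third derivative is a sum of operators $\langle\Gamma,\nabla^2\rangle\partial_e$ with $\Gamma$ symmetric and traceless. This is immediate for mixed derivatives, and $\partial_1^3=(\partial_1^2-\partial_2^2)\partial_1+(\partial_1\partial_2)\partial_2$. A linear change of variables replaces tracelessness by $\langle\Gamma,B\rangle=0$, for any positive definite $B$. The coefficients are then bounded in terms of the condition number of $B$. Hence

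$$K_{M_j}=\sum_{\psi\in\Psi}\langle\Gamma_{j,\psi},\nabla^2\psi\rangle$$

for a fixed finite set $\Psi\subset C_c^\infty$. The matrices $\Gamma_{j,\psi}$ are $\mathcal F_j$-measurable and bounded by $C$, and at round steps they are orthogonal to $[H_j]_j$.

Fix $\psi$ and drop it from the notation. Integrating by parts and using Fubini, its contribution to $W(\mathsf E[\chi_j(\varphi_{j+1}-\varphi_j)])$ is

$$R_j=\mathsf E\big[\xi_j(T)\,\langle\Gamma_j,[\nabla^2\varphi(T)]_j\rangle\big],$$

where

$$\xi_j(t)=W(e_{j,t}),\qquad e_{j,t}(t')=\frac{\psi(A_j^{-1}(t-t'))}{\sqrt{\det A_j}}\cdot\frac{\chi_j(t')}{\chi_j(t)}.$$

It remains to bound $\mathbb E\max_\varphi\sum_{j<J}|R_j|$.

**Step 3: the noise along one history.** Put

$$G_j(t)=|\xi_j(t)|+\sup_{u\ne0}\frac{|\xi_j(t+A_ju)-\xi_j(t)|}{\|u\|^{1/2}},\qquad \bar G_j=\sup_{\|u\|\le1}G_j(T_{j+1}+A_ju),$$

and $S=\sum_{j<J}\bar G_j^2$. These depend on $\varphi$ only through the history $(M_0,T_1,\dots,M_{J-1},T_J)$. Fix a history.

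By (4), the functions $e_{j,t}$ and $(e_{j,t+A_ju}-e_{j,t})/\min(1,\|u\|)$ are bounded by $C(\det A_j)^{-1/2}$ and have supports of volume at most $C\det A_j$. So the Gaussian field $u\mapsto\xi_j(T_{j+1}+A_ju)$ has bounded variance and is Lipschitz in $L^2$.

Dudley's inequality bounds its increments of length at most $\rho\le1$ in a fixed ball by $C\rho\sqrt{\log(2/\rho)}$. It bounds its supremum on a ball of radius $\rho\ge1$ by $C\sqrt{\log2\rho}$. Both bounds hold in $L^2$, and summing over dyadic $\rho$ gives $\mathbb E\bar G_j^2\le C$.

Any two of these test functions, from levels $i<j$, have inner product at most $C(\det A_j/\det A_i)^{1/2}\le C4^{i-j}$ in modulus. Thus $\sqrt S=\sup_{\|\alpha\|\le1}\sum_j\alpha_j\bar G_j$ is a supremum of centered Gaussian variables of bounded variance. Its mean is at most $C\sqrt J$, so Gaussian concentration gives

$$\mathbb Ee^{cS}\le e^{CJ}\quad\text{for every fixed history.}\tag{6}$$

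**Step 4: the movement of the Hessian.** For $i>j$ put $\nu_{j,i}=\langle\Gamma_j,[H_i]_j\rangle$ and $\tau_{j,i}=\operatorname{tr}[H_i]_j$. We claim that there are $\delta_{j,i}\ge0$ with

$$\nu_{j,i}^2\le C\tau_{j,i}\delta_{j,i},\qquad\sum_j\mathsf E\,\delta_{j,j+l}\le Cl\quad(l\ge1).\tag{7}$$

At flat steps take $\delta_{j,i}=\tau_{j,i}$. Its conditional mean is $w_j$, so (5) applies.

At round steps let $B=[H_j]_j$ and $N=B^{-1/2}[H_i]_jB^{-1/2}$, with extreme eigenvalues $\lambda_\pm$. Since $B^{1/2}\Gamma_jB^{1/2}$ is traceless, $|\nu_{j,i}|\le Cw_j(\lambda_+-\lambda_-)$. Replacing $\lambda_\pm$ by their geometric mean in the AM–GM inequality shows that

$$\tfrac14\operatorname{tr}N-(\det N)^{1/4}\ge\tfrac14\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2.$$

Roundness gives $w_j\operatorname{tr}N\le C\tau_{j,i}$ and $w_j\le C(\det H_j)^{1/4}$. So the first part of (7) holds with

$$\delta_{j,i}=(\det H_j)^{1/4}\big(\tfrac14\operatorname{tr}N-(\det N)^{1/4}\big).$$

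As $\mathsf E[N\mid\mathcal F_j]=I$, its conditional mean is $(\det H_j)^{1/4}-\mathsf E[(\det H_i)^{1/4}\mid\mathcal F_j]$. By concavity, this difference is nonnegative at flat steps too. For $i=j+l$, its expectations telescope over $j$ to at most $l(\det H_0)^{1/4}$. This proves (7).

**Step 5: summation.** Let $\Delta_{j,j+1}=\xi_j(T_{j+1})$, and $\Delta_{j,i}=\xi_j(T_i)-\xi_j(T_{i-1})$ for $i>j+1$. These are $\mathcal F_i$-measurable and sum to $\xi_j(T)$. Therefore

$$R_j=\sum_{i>j}\mathsf E[\Delta_{j,i}\nu_{j,i}].$$

For $i>j$ we have $|\xi_j(T_i)-\xi_j(T)|^2\le2^{j-i}\|z_i\|\,G_j(T)^2$, and $z_i$ is independent of $(T,\mathcal F_j)$. Writing $\tau=\operatorname{tr}[\nabla^2\varphi(T)]_j$, we get

$$\mathsf E[\Delta_{j,i}^2\tau_{j,i}]=\mathsf E[\Delta_{j,i}^2\tau]\le C2^{j-i}\,\mathsf E[G_j(T)^2\tau].$$

The event $\|z_{j+1}\|\le1$ is also independent of $(T,\mathcal F_j)$, and on it $G_j(T)\le\bar G_j$. Hence

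$$\mathsf E[G_j(T)^2\tau]\le C\,\mathsf E[\bar G_j^2\tau_{j,j+1}]\le C\,\mathsf E[\bar G_j^2w_{j+1}],$$

where the last step uses that $\mathcal M$ is finite. Apply Cauchy–Schwarz and (7) at each lag $l=i-j$. Since $\sum_l\sqrt{l2^{-l}}<\infty$,

$$\Big(\sum_{j<J}|R_j|\Big)^2\le C\sum_{j<J}\mathsf E[\bar G_j^2w_{j+1}]\le C\,\mathsf E[S\hat w_J].$$

Here $\hat w_j=w_j+\sum_{i<j}(w_i-\mathsf E[w_{i+1}\mid\mathcal F_i])\ge w_j$ is a martingale, with mean $w_0\le C$ and $\hat w_J\le e^{CJ}$. For any $\lambda>0$ it follows that

$$\mathsf E[S\hat w_J]\le C\lambda J+e^{CJ-c\lambda J}\,\mathsf Ee^{cS}.$$

Finally, $\mathsf Ee^{cS}$ is at most the sum of the same quantity over all $|\mathcal M|^J$ deterministic choices of $M_0,\dots,M_{J-1}$. That sum does not depend on $\varphi$, and by (6) its mean is at most $e^{CJ}$. A large constant $\lambda$ gives $\mathbb E\max_\varphi(\sum_j|R_j|)^2\le CJ$. □

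*Proof of Theorem 1.* Take a sup-norm net $\mathcal N\subset\mathcal C_d$ of mesh $s^{-2/d}$ with $\log|\mathcal N|\le Cs$. Passing to the net costs $Cs^{-2/d}\le C\epsilon(s)$. Bernstein's inequality and generic chaining bound the expected maximum over $\mathcal N$ by

$$C\big(s^{-1/2}+s^{-1/2}\gamma_2(\mathcal N,L^2)+s^{-1}\gamma_1(\mathcal N,L^\infty)\big).$$

The entropy bound gives $\gamma_\alpha\le C\int_0^2\max(u,s^{-2/d})^{-d/(2\alpha)}du$. This suffices except for $\gamma_2$ when $d=4$.

In that case, extend each $\varphi\in\mathcal N$ to $\mathbb R^4$ by $t\mapsto\inf_{t'}\{\varphi(t')+\|t-t'\|\}$. Since $\theta$ is bounded below on the cube, Lemma 1 gives

$$\gamma_2(\mathcal N,L^2)\le C\,\mathbb E\max_{\mathcal N}W(\theta\varphi)\le C\sqrt{\log(e+s)}.\qquad\square$$

## C The probability that a link exists

**Theorem 2.** *For each $k\ge2$ there are $c,C,m_0>0$ such that, for all $n\ge m\ge m_0$,*

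$$e^{-C\Lambda}\le\mathbb P(\mathscr A)\le e^{-c\Lambda}.$$

### C.1 Upper bound

Work in chart $k$. Put $\tau=m^{-1/(10d)}$ if $d\le4$, and $\tau=1/2$ if $d\ge5$. Consider the boxes $B=\prod_i[2^{-j_i-1},2^{-j_i}]$ contained in $[\tau,1]^d$. Their number $N$ has order $(\log m)^d$ if $d\le4$, and is one otherwise. In all cases $\Lambda\asymp Nm\epsilon(m)^2$.

Let $\mathcal U$ consist of the functions $u=\sum_B|B|^{-1/2}u_B$, where $|B|$ is volume. Each $u_B$ is smooth and supported inside $B$, and has Hessian of norm at most one when $B$ is rescaled to the unit cube. Put $Z=\sup_{\mathcal U}|(\mu_X-\mu_Y)\tilde u|$.

**Lemma 2.** *For a suitable $c>0$, we have $\mathbb EZ\ge z:=cN\epsilon(m)$.*

*Proof.* By Jensen's inequality we may replace $\mu_X$ by $\mu$. The supremum then splits over boxes, so it suffices to gain $c\epsilon(m)$ from each. Rescale $B$ to the unit cube, and fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with Hessian of norm at most one. For a dyadic cube $Q$ of side $2^{-j(Q)}$, let $\psi_Q$ be $\psi$ transplanted to $Q$, and put

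$$\zeta_Q=\sqrt{\frac m{|B||Q|}}\;(\mu_Y-\mu)\tilde\psi_Q.$$

If $m|B||Q|\ge1$, then $\mathbb E\zeta_Q^2\ge c$ and $\mathbb E\zeta_Q^4\le C$, hence $\mathbb E|\zeta_Q|\ge c$. The function $u_B=\sum_Q\alpha_Q4^{-j(Q)}\psi_Q$ gains

$$m^{-1/2}\sum_Q\alpha_Q4^{-j(Q)}|Q|^{1/2}\zeta_Q.$$

Using one generation $j$ and $\alpha_Q=\operatorname{sign}\zeta_Q$, the mean gain is at least $cm^{-1/2}2^{j(d/2-2)}$. Take $j=0$ if $d\le3$, and $2^{jd}\asymp m$ if $d\ge5$.

For $d=4$, use all generations $j<J$, where $16^J\asymp\sqrt m$. Put

$$S_j=\sum_{j(Q)\le j}\zeta_Q4^{-j(Q)}\nabla^2\psi_Q.$$

*Keep* $Q$ if $\sup_{Q'}\|S_{j(Q')}\|\le\lambda\sqrt J$ for every dyadic $Q'\supseteq Q$. Set $\alpha_Q=\zeta_Q/(\lambda\sqrt J)$ on kept cubes and zero elsewhere. The kept cubes containing any point form an initial run of generations, so $u_B$ is admissible.

Fix a point $t$, and let $Q_0\supset Q_1\supset\cdots$ contain it. The functions $|\psi_{Q_l}|/\sqrt{|Q_l|}$ have inner products at most $C4^{-|l-l'|}$. So each entry of $S_j(t)-S_i(t)$ equals $\sqrt m(\mu_Y-\mu)\tilde v$ for some $v$ with $\mu\tilde v^2\le C(j-i)$ and $\|v\|_\infty^2\le Cm$. It follows that

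$$\mathbb E\|S_j(t)-S_i(t)\|^4\le C(j-i)^2.$$

Splitting $\{0,\dots,J-1\}$ into dyadic blocks bounds the $L^4$ norm of $\max_j\|S_j(t)\|$ by $C\sum_{2^q\le J}(J2^{-q})^{1/4}2^{q/2}\le C\sqrt J$. The oscillation of $S_j$ on $Q_j$ is at most $C\sum_{l\le j}2^{l-j}|\zeta_{Q_l}|\le C\max_l|\zeta_{Q_l}|$, which has $L^4$ norm at most $CJ^{1/4}$.

Each cube is therefore discarded with probability at most $C\lambda^{-4}$. For a large constant $\lambda$, Cauchy–Schwarz gives $\mathbb E[\zeta_Q^2\mathbf 1_{\rm kept}]\ge c$. Since $4^{-j(Q)}|Q|^{1/2}=|Q|$, the mean gain is at least $c\sqrt{J/m}$. □

A function with bounded Hessian is a difference of convex Lipschitz functions. So this argument also shows that the logarithmic factor in Theorem 1 is sharp.

Now put $\Phi(t)=\prod_i(t_i+\tau)^{-1/2}$. Its Hessian dominates $\frac12\Phi\operatorname{diag}((t_i+\tau)^{-2})$. Hence, for a small $c_0$, the function $v=\Phi+c_0u$ is convex for every $u\in\mathcal U$. Direct estimates give

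$$\mu\tilde\Phi\le C,\qquad\mu\tilde\Phi^2\le CN,\qquad\Phi\le\tau^{-d/2},\qquad|u|+\sum_it_i|\partial_iv|\le C\Phi.$$

If $D$ is diagonal and $\|D-I\|\le\eta\le1/2$, the last bound gives $|\tilde v\circ D-\tilde v|\le C\eta\tilde\Phi$. Thus, when $D_X$ and $D_Y$ are within $\eta$ of $I$, condition (1) implies

$$c_0Z\le(\mu_X-\mu_Y)\tilde\Phi+C\eta\,(\mu_X+\mu_Y)\tilde\Phi.\tag{8}$$

Apply (2) to $Z$, with $\sigma^2\le CN/m$ and $U\le C\tau^{-d/2}(\log m)/m$. Both $z^2/\sigma^2$ and $z/U$ are at least $c\Lambda$. So $Z>z/4$ except with probability $Ce^{-c\Lambda}$.

Take $\eta=c_1z$, which tends to zero. By Bernstein's inequality, except with probability $Ce^{-c\Lambda}$, both $D_X,D_Y$ are within $\eta$ of $I$ and both $\mu_X\tilde\Phi,\mu_Y\tilde\Phi$ are within $\eta$ of $\mu\tilde\Phi$. The right side of (8) is then at most $Cc_1z$. For a small constant $c_1$, this contradicts $Z>z/4$ and proves the upper bound.

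### C.2 Lower bound

We move a small fraction of the second sample toward the center of the simplex. The proof uses a small constant $\delta$ and a large constant $L$, chosen in that order.

**Cells.** A *cell* is a set $\{2^{-j_i-1}<t_i\le2^{-j_i}\ \forall i\}$ in one of the $k$ charts, with integers $j_i\ge0$. The cells partition $(0,\infty)^k$ up to a null set. Use the projective distance

$$\operatorname{dist}(a,a')=\max_{i,l}\log\frac{a_ia_l'}{a_la_i'}.$$

The *core* $O$ is the ball of radius $\delta$ about $\mathbf 1=(1,\dots,1)$. For a cell or the core $B$, let $B^*$ be its neighborhood of radius one. For sublinear $\phi\ge0$, let $S_B$ and $I_B$ be the supremum and infimum of $\phi(a)/|a|$ on $B^*$. Convexity gives two facts.

(a) Rescale a cell to the unit cube; for the core, rescale $[e^{-1/4},e^{1/4}]^d$. Then $B^*$ contains a fixed neighborhood of the cube. On a smaller fixed neighborhood, $\phi/r$ is therefore bounded by $CS_B$ and is $CS_B$-Lipschitz.

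(b) Fix $t\in B$. The *corners* of $B$ are the cells $B^\varsigma$ containing the points $(e^{7\varsigma_i}t_i)_i$, for $\varsigma\in\{\pm1\}^d$. Choose any one point from each $(B^\varsigma)^*$. These points occupy all orthants around any point of $B^*$, so their convex hull contains it. Hence $S_B\le C\sum_\varsigma I_{B^\varsigma}$.

From now on remove the core from each cell, keeping $B^*$ and the corners unchanged. Put $p_B=\mu(B)$. For cells, uniformly in small $\delta$,

$$p_B\asymp2^{-\sum j_i}\asymp\prod_i\frac{a_i}{|a|}\qquad(a\in B).$$

In particular $\sum_B\sqrt{p_B}\le C$, and a cell and its corners have comparable probabilities. Each cell is a corner of boundedly many cells.

**Thinning.** For cells put $\epsilon_B=\epsilon(mp_B)\ge\epsilon(m)$ and $\rho_B=\min(1,L\epsilon_B)$. Call $B$ *dry* if $\rho_B<1$, and *wet* otherwise. Call it *active* if it is dry or is a corner of a dry cell. For large $m$, the corners of the core are dry.

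Active cells satisfy $\epsilon_B\le C/L$, so $mp_B\ge1$, and there are $O((\log m)^d)$ of them. Wet cells have total probability at most $C_L(\log m)^{d-1}/m$. Also

$$\sum_Bp_B\epsilon_B\le C\epsilon(m),\qquad\eta:=\sum_Bp_B\rho_B\le CL\epsilon(m).$$

For the core put $\epsilon_O=\epsilon(m)$ and $\rho_O=-\eta/p_O$.

**A favorable event.** Merge the inactive cells into one remainder. Ask that:

1. the number of $a_x$ in each active cell, and in the remainder, is within $2\sqrt{np_B}$ of $np_B$;
2. the number of $b_y$ in each dry cell is within $2\sqrt{mp_B}$ of $(1-\rho_B)mp_B$, and no $b_y$ lies in a wet cell.

The core counts are then $np_O+O(\sqrt n)$ and $(1-\rho_O)mp_O+O(\sqrt m)$.

The counts of a sample of size $s$ are independent Poisson variables conditioned on their total, an event of probability at most $s^{-1/2}$. By Stirling's formula, a Poisson variable of mean $\lambda\ge1$ takes each integer value $q\in[0,3\lambda]$ with probability at least $c\lambda^{-1/2}e^{-(q-\lambda)^2/\lambda}$.

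Use Chebyshev's inequality for the windows in item 1. Use the Stirling bound for the windows in item 2, and for the single core value that gives each correct total. The core's factor $s^{-1/2}$ cancels against the conditioning. Including the probability that the wet cells hold no $b_y$, items 1 and 2 hold with probability at least

$$\exp\Big(-C_{\delta,L}\Big[(\log m)^d+m\epsilon(m)^2+\sum_{B\text{ dry}}mp_B\epsilon_B^2\Big]\Big)\ge e^{-C_{\delta,L}\Lambda}.$$

For the last step, each summand is $1$ if $d\le3$, at most $C\log m$ if $d=4$, and $(mp_B)^{1-4/d}$ if $d\ge5$.

Given the counts, the points in different cells are independent. Apply Theorem 1, fact (a) and Markov's inequality to each sample, in each active cell and in the core. Each application succeeds with probability at least $1/2$. So, at a further cost of $e^{-C(\log m)^d}$, for all these $B$ and all sublinear $\phi\ge0$,

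$$|\mu_X(\phi\mathbf 1_B)-\mu(\phi\mathbf 1_B)|+|\mu_Y(\phi\mathbf 1_B)-(1-\rho_B)\mu(\phi\mathbf 1_B)|\le C_\delta\,p_B\epsilon_BS_B.\tag{9}$$

Here we used $n\ge m$. At a further cost of $1/2$, the sum of $|a_x|$ over the remainder is at most $2k$ times its count, which is $o(n\epsilon(m))$.

**The event implies a link.** By symmetry among the coordinates, $\sum_B\rho_B\mu(a_\ell\mathbf 1_B)=\sum_B\rho_Bp_B=0$, where the sums include the core. Summing (9) with $\phi(a)=a_\ell$ therefore gives

$$\|D_X-I\|+\|D_Y-I\|\le C_\delta\epsilon(m).$$

With $\phi(a)=|a|$ and $L$ large, (9) shows that $\mu_X(|a|\mathbf 1_B)$ and $\mu_Y(|a|\mathbf 1_B)$ are at most $Cp_B$, and that the first is at least $p_B$.

To check (1), subtract a supporting linear function, so that $\phi\ge0$ and $\phi(\mathbf 1)=0$. This does not change the difference of the two sides. Put $\Sigma=\sum_{B\text{ active}}p_B\epsilon_BI_B$. Fact (b) gives

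$$\epsilon(m)S_O+\sum_{B\text{ dry}}p_B\epsilon_BS_B\le C\Sigma.$$

The left side of (1) minus the right side has the following contributions.

- Thinning a dry cell gains $\rho_B\mu(\phi\mathbf 1_B)\ge Lp_B\epsilon_BI_B$.
- An active wet cell holds no $b_y$, and $D_X$ maps it into $B^*$. It gains at least $cp_BI_B\ge cLp_B\epsilon_BI_B$.
- The remainder contributes a nonnegative amount.
- In the dry cells and the core, the errors (9) lose at most $C_\delta\Sigma$. By (a), so does composing $\phi$ with $D_X$ and $D_Y$.
- By (a), $\phi(a)\le C\delta S_O|a|$ on the core. The extra mass there loses at most $C\eta\delta S_O\le C\delta L\Sigma$.

The total is at least $(cL-C\delta L-C_\delta)\Sigma$. This is nonnegative for $\delta$ small and then $L$ large. So (1) holds on an event of probability at least $e^{-C\Lambda}$, which completes the proof of Theorem 2. □

## D Links under the conditioned prior

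**Theorem 3.** *Fix $k\ge2$, and let $n\ge m\ge m_0(k)$. With probability at least $1-e^{-\Lambda}$ under $\mathbb P(\cdot\mid\mathscr A)$, every $g\in\Theta(f,h)$ satisfies*

$$\operatorname{Ent}(Y|X)\le\frac{5-k}4\log m+\frac{k-1}4\log\Lambda+C,$$

*where $(\ell,X,Y)$ has law $f(x|\ell)g(y|x)/k$. For $k\ge6$ the right side equals $C$.*

*Proof.* Put $\beta=(\Lambda/m)^{1/4}$. A grid of mesh $\beta$ cuts the simplex into $R\asymp\beta^{-d}\le m$ pieces, each of probability at most $C/R$. Let $V(y)$ be the piece containing $b_y/|b_y|$. Let $N_v$ count the $y$ in piece $v$, and put $\lambda_y=\log(1+RN_{V(y)}/m)$.

The sum $\sum_y\lambda_y$ has mean at most $(R/m)\sum_v\mathbb EN_v^2\le Cm$. Moving one point changes it by at most $C\log m$. Apply McDiarmid's inequality to the directions, and then Bernstein's inequality to the independent lengths $|b_y|$. This gives

$$\sum_y|b_y|\lambda_y\le Cm\tag{10}$$

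except with probability $2e^{-cm/\log^2m}$.

Next let $\phi(a)=\|a\|^2/|a|$. Except with probability $Ce^{-cL^2\Lambda}$, the means of $\phi$ and of every coordinate, in both samples, are within $L\beta^2$ of their expectations. By Theorem 2, for a large constant $L$ the two exceptional events together have probability at most $e^{-\Lambda}\mathbb P(\mathscr A)$. Work outside them.

Fix any link $g$, and write $\mathsf E$ for expectation over $(X,Y)$. Put $p_x=f_x/|f_x|$ and $q_y=h_y/|h_y|$. The link equations say that $\mathsf E[p_X\mid Y]=q_Y$. Since $\phi$ is Lipschitz,

$$\mathsf E\|p_X-q_Y\|^2=\frac1k\Big(\sum_x\phi(f_x)-\sum_y\phi(h_y)\Big)\le C\beta^2.$$

Each $q_y$ is within $C\beta$ of the center $o_{V(y)}$ of its grid cube. Writing $V=V(Y)$, Gibbs' inequality gives

$$\operatorname{Ent}(V|X)\le\beta^{-2}\,\mathsf E\|p_X-o_V\|^2+\sup_p\log\sum_ve^{-\|p-o_v\|^2/\beta^2}\le C.$$

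The probability that $Y=y$ is at most $C|b_y|/m$. So (10) gives

$$\operatorname{Ent}(Y|V)\le\mathsf E\log N_V\le\log(m/R)+\mathsf E\lambda_Y\le\log(m\beta^d)+C.$$

The theorem follows from $\operatorname{Ent}(Y|X)\le\operatorname{Ent}(V|X)+\operatorname{Ent}(Y|V)$. □
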